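# Efficient Covariance Estimators for Large Isotropic Perturbations with Application to Correlated Receive Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zarucha, Jung and Caire fit a structured $M\times M$ covariance matrix $Z$ to an observation $W$ by minimizing a function of the eigenvalues of $W^{1/2}Z^{-1}W^{1/2}$. They prove that small perturbations cause small errors. This work asks how accurate such a fit can be if the perturbation is large and of unknown distribution but has no preferred direction, and which function of the eigenvalues is then best.

For linear models with $p\le M^{1-\epsilon}$ shape parameters, the minimax mean squared error is shown to be $(1+o(1))\,p/(\kappa M)$ with
$$\kappa=\tfrac13\Big(1+4\pi^2\int\rho^3\Big),$$
where $\rho$ is the limiting density of the logarithms of the eigenvalues of the perturbation. One estimator attains this value for every $\rho$. It minimizes a smoothed discriminant of $Z^{-1}W$. The same constant is optimal for Gaussian samples with unknown correlation, so that an array of correlated receive antennas is asymptotically worth exactly $\kappa M$ independent ones. A non-asymptotic bound for arbitrary models and perturbations of arbitrary magnitude is proven as well.

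## 1 Introduction

The subject of this work is the estimation of a positive definite matrix $X$, known to lie in a model $\mathcal H$, from one observation
$$W=X^{1/2}UDU^HX^{1/2}\in\mathbb C^{M\times M}.\tag{1}$$
Here $U$ is Haar distributed on the unitary group, and $D=\operatorname{diag}(d_1,\dots,d_M)$ with $d_1\ge\dots\ge d_M>0$ is unknown. Such a perturbation is called isotropic. A scalar factor can be moved from $X$ to $D$, so only the shape of $X$, meaning $X$ up to scale, can be estimated.

Whenever the law of $X^{-1/2}WX^{-1/2}$ is unitarily invariant, $W$ is distributed as in (1) with $D$ independent of $U$. The main example is $W=\frac1KYY^H$ with
$$Y=X^{1/2}GR^{1/2},\tag{2}$$
where $G\in\mathbb C^{M\times K}$ has independent $\mathcal{CN}(0,1)$ entries, $K\ge M$, and $R$ is positive definite. In activity detection, $M$ is the pilot length, $K$ is the number of receive antennas and $X=\sum_nx_na_na_n^H+\Sigma$. The case $R=I$ is the model of [1]. A general $R$ describes unknown gains, coupling or spatial correlation acting on signal and noise alike.

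Zarucha, Jung and Caire [1] study the estimators
$$\min_{Z\in\mathcal H}\ \sum_{m=1}^Mg\big(\lambda_m(W^{1/2}Z^{-1}W^{1/2})\big).\tag{3}$$
For a wide class of functions $g$ they show that the error vanishes as $\|W-X\|_{2\to2}\to0$. However, $W$ is not close to $X$ if $K$ is comparable to $M$. If a few eigenvalues dominate $R$, it is not close to a multiple of $X$ however large $K$ is. This leads to the following question.

*How small can the error be when the perturbation is not small, and which function of the eigenvalues should then be minimized?*

### 1.1 Prior Work

The theorem [1, Theorem 2.3] permits perturbations in any direction but needs them to be small. It is applied there with the Gaussian likelihood $g(x)=x-\ln x$. Cohen, Amar and Talmon [2] compare four choices of $g$ by their sensitivity to deviating eigenvalues. The likelihood of linear models with independent samples is studied in [3], and the asymptotics of structured estimators in fixed dimension in [4].

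Error bounds for the sample covariance matrix under (2) are given in [5, 6]. They depend on norms of $R/\operatorname{tr}R$ and deteriorate when its effective rank is small.

The closest work on unknown $R$ is due to McCullagh [7], in the real case. He shows that the information in the profile likelihood peaks at $K=M/2$ and is zero for $K\ge M$. Hoff [8] proves related impossibility results for invariant tests. McCullagh also gives a marginal likelihood based on the nested spans of the columns of $Y$, whose information does not decrease with $K$. It ignores all columns after the $M$-th, and its law does not depend on $R$. Hence it cannot profit from a favorable $R$. None of these works determines the best possible error for a given spectrum of the perturbation.

Several ideas below come from elsewhere. Adaptation to an unknown noise law is classical for location parameters [9], and minimizing the entropy of residuals was proposed for this purpose in [10]. The logarithmic energy and the integral of a cubed density are Voiculescu's free entropy and free Fisher information [11]. Free entropy is used to unmix matrices in [12], and a cubic integral governs matrix denoising in [13]. The least favorable perturbation in Section 5 is built from the Slater determinant with prescribed density of [14].

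### 1.2 This Work's Contribution

The estimators of this work apply $g$ to the ratios $\lambda_m/\lambda_n$ of the eigenvalues in (3). This is the same as applying (3) to $Z\otimes Z^{-1}$ and $W\otimes W^{-1}$.

First, the choice $g(x)=|\ln x|$ is shown to be robust against isotropic perturbations of every magnitude, for every model. Its error bound is linear in the magnitude of small perturbations and saturates for large ones.

Second, the mean squared error for $g(x)=\ln(x+x^{-1}-2\cos\omega)$ is determined up to $o(p/M)$, uniformly over all $D$.

Third, it is proven that for $\omega\to0$ no estimator has a smaller error. This holds for each limiting spectrum of $D$ separately, and also inside the Gaussian model (2) for each limiting spectrum of a well-conditioned $R$.

The sharp results are asymptotic and are restricted to linear models with $p\le M^{1-\epsilon}$. All statements concern global minimizers, and nothing is claimed about the cost of computing them.

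### 1.3 Notation

$\mathbb{HPD}^M$ is the set of Hermitian positive definite matrices, $\lambda_m$ is the $m$-th largest eigenvalue, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_{2\to2}$ is the operator norm. The letters $c,C$ denote positive absolute constants. Set
$$t_m(Z,W):=\ln\lambda_m(W^{1/2}Z^{-1}W^{1/2}),\qquad \ell(Z,X):=\min_{s\in\mathbb R}\sum_{m=1}^M\big(t_m(Z,X)-s\big)^2 .$$
The number $\sqrt{\ell(Z,X)}$ is the affine invariant distance between $Z$ and $X$ after scaling both to determinant one. It obeys the triangle inequality, and
$$\|\ln Z-\ln X\|_2^2\le\ell(Z,X)\quad\text{if }\det Z=\det X=1,\tag{4}$$
see [15, Chapter 6]. The uniform distribution on $\ln d_1,\dots,\ln d_M$ is denoted by $\nu_D$, and $d_L$ is the Lévy distance.

Two facts about $U$ are used. Conjugation acts irreducibly on the traceless Hermitian matrices. So for such a matrix $\Delta$, the covariance of $\Delta':=U^H\Delta U$ is a multiple of the identity on that space. For Hermitian $B$ this gives
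$$\mathbb E\big[(\operatorname{tr}B\Delta')^2\big]=\frac{\|B-\frac{\operatorname{tr}B}MI\|_2^2\,\|\Delta\|_2^2}{M^2-1},\qquad \mathbb E|\Delta'_{mn}|^2=\frac{1-\delta_{mn}/M}{M^2-1}\|\Delta\|_2^2.\tag{5}$$
Further, if a real function $F$ is $L$-Lipschitz with respect to $\|\cdot\|_2$, then by [16]
$$\mathbb P\big[|F(U)-\mathbb EF(U)|\ge u\big]\le2\exp(-cMu^2/L^2).\tag{6}$$

## 2 Main Results

### 2.1 Robustness against Perturbations of Any Magnitude

With $t_m=t_m(Z,W)$ and $\omega\in(0,\pi/2]$, define
$$f_{\rm abs}(Z,W):=\sum_{m<n}|t_m-t_n|,\qquad f_\omega(Z,W):=\sum_{m<n}\ln\big(\cosh(t_m-t_n)-\cos\omega\big).$$
Neither function changes if $Z$ or $W$ is rescaled.

Let $\mathcal N(\mathcal H,\delta)$ be the smallest size of a set of positive definite matrices such that every $Z\in\mathcal H$, after rescaling, satisfies $e^{-\delta}Z'\preceq Z\preceq e^\delta Z'$ for some $Z'$ in the set. Let $h(s):=\min\{s^2,|s|\}$.

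**Theorem 2.1.** *Let $X\in\mathcal H\subset\mathbb{HPD}^M$, $\eta\in(0,1]$ and $u>0$. With probability at least $1-e^{-u}$ over $U$, the following holds for all $D$ with $d_M\ge(1-\eta)d_1$. Any minimizer $Z$ of $f_{\rm abs}(\cdot,W)$ over $\mathcal H$ obeys*
$$\min_{s\in\mathbb R}\sum_{m=1}^Mh\Big(\frac{t_m(Z,X)-s}\eta\Big)\le\frac{50}M\Big(\ln\mathcal N(\mathcal H,\eta M^{-2})+u+1\Big).\tag{7}$$

*Proof.* See Section 3. ∎

For $\eta=1$ there is no condition on $D$, which may even depend on $U$. If $\|X^{-1/2}WX^{-1/2}-I\|_{2\to2}\le\eta/2$, then the condition holds with this $\eta$. If the right side of (7) is less than one, the left side equals $\ell(Z,X)/\eta^2$.

### 2.2 The Discriminant Estimator

Fix $\epsilon>0$. In what follows $M\to\infty$, and the model may depend on $M$.

**Definition 2.2.** Let $\mathcal L$ be a real linear space of Hermitian matrices with $I\in\mathcal L$ and $\dim\mathcal L=p+1$, where $1\le p\le M^{1-\epsilon}$. The set
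$$\mathcal H:=\{Z\in\mathcal L\cap\mathbb{HPD}^M:\lambda_1(Z)\le M\lambda_M(Z)\}$$
is called an admissible model. Set $r:=(p/M)^{1/4}$.

Examples are banded Toeplitz matrices, variance component models, and the span of $I$ and $p$ matrices $a_na_n^H$.

**Definition 2.3.** Let $Z_0$ minimize $f_{\rm abs}(\cdot,W)$ over $\mathcal H$. The discriminant estimator $\hat Z_\omega$ is a minimizer of $f_\omega(\cdot,W)$ over $\{Z\in\mathcal L\cap\mathbb{HPD}^M:\ell(Z,Z_0)\le4r^2\}$.

Both feasible sets are compact up to scale, and any measurable choice of minimizers is allowed. The name comes from the case $\omega=0$. There $f_\omega$ is, up to a constant, the logarithm of the discriminant of $Z^{-1}W$ scaled to determinant one.

To state the error, write $\coth\frac{a+i\omega}2=q(a)-iw(a)$, that is,
$$q(a)=\frac{\sinh a}{\cosh a-\cos\omega},\qquad w(a)=\frac{\sin\omega}{\cosh a-\cos\omega}.$$
For a probability measure $\nu$ on $\mathbb R$, let $\psi:=q*\nu$ and $\chi:=w*\nu$, and set
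$$\sigma:=\int\psi^2d\nu,\qquad\tau:=\int\chi^2d\nu,\qquad\alpha:=\frac{1+\tau-\sigma}2,\qquad v_\omega(\nu):=\frac\sigma{\alpha^2}.\tag{8}$$

**Theorem 2.4.** *Uniformly over admissible models, $X\in\mathcal H$, $\omega\in[1/\ln M,\pi/2]$ and all deterministic $D$,*
$$\mathbb E\,\ell(\hat Z_\omega,X)=\frac pM\big(v_\omega(\nu_D)+o(1)\big).$$
*Moreover, $v_\omega(\nu)\le3$ for all $\nu$ and $\omega$.*

*Proof.* See Section 4. ∎

### 2.3 Optimality for Every Spectrum

Define
$$\kappa(\nu):=\frac13\Big(1+4\pi^2\int_{\mathbb R}\rho(t)^3\,dt\Big)$$
if $\nu$ has a density $\rho\in L^3$, and $\kappa(\nu):=\infty$ otherwise. Let $\mathcal D_M(\nu):=\{D:d_L(\nu_D,\nu)\le(\ln M)^{-4}\}$. This set puts no bound on the condition number of $D$.

**Theorem 2.5.** *For every probability measure $\nu$ on $\mathbb R$ and every sequence of admissible models,*
$$\lim_{M\to\infty}\ \frac Mp\ \inf_{\hat Z}\ \sup_{X\in\mathcal H,\ D\in\mathcal D_M(\nu)}\mathbb E\,\ell(\hat Z,X)=\frac1{\kappa(\nu)}.$$
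*The infimum runs over all estimators, including those that know $\nu$. The limit is attained by $\hat Z_\omega$ with $\omega=1/\ln M$, which does not depend on $\nu$.*

*Proof.* See Section 5. ∎

### 2.4 Application to Correlated Receive Antennas

The least favorable perturbation used for Theorem 2.5 is not constructed from Gaussian samples. One could therefore hope to do better under (2). The next theorem rules this out.

Assume that $K\ge M$, that $K/M\to y<\infty$, that $C_0^{-1}I\preceq R\preceq C_0I$ for some fixed $C_0$, and that the eigenvalue distribution of $R$ converges. By the Marchenko–Pastur theorem [17], the eigenvalue distribution of $\frac1MGRG^H$ converges in probability to a compactly supported law $\mu$. Comparison with $R=C_0^{-1}I$ shows that $\mu(\{0\})=0$. Let $\nu$ be the image of $\mu$ under the logarithm.

**Theorem 2.6.** *Under these assumptions, for every sequence of admissible models,*
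$$\lim_{\omega\to0}\ \lim_{M\to\infty}\frac Mp\sup_{X\in\mathcal H}\mathbb E\,\ell(\hat Z_\omega,X)=\frac1{\kappa(\nu)}.$$
*Conversely, every estimator $\hat Z$ that is a function of $YY^H$ and $R$ obeys*
$$\liminf_{M\to\infty}\frac Mp\sup_{X\in\mathcal H}\mathbb E\,\ell(\hat Z,X)\ge\frac1{\kappa(\nu)}.$$
*The same lower bound holds for functions of $Y$ and the eigenvalues of $R$, if the supremum also runs over the eigenvectors of $R$.*

*Proof.* See Section 6. ∎

The size of $\kappa(\nu)$ is discussed in Section 7.

## 3 Proof of Theorem 2.1: Robustness against Perturbations of Any Magnitude

Let $\det_j$ denote the leading $j\times j$ minor. The proof rests on a deterministic inequality. Its case $\eta=1$ is an immediate consequence of Cauchy interlacing.

**Lemma 3.1.** *Let $B\in\mathbb{HPD}^M$, $\eta\in(0,1]$ and $d_M\ge(1-\eta)d_1$. For all $j<M$,*
$$\prod_{m\le j}\lambda_m(B^{1/2}DB^{1/2})\ge d_1\cdots d_j\,\big(\det\nolimits_jB^{1/\eta}\big)^\eta.$$

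*Proof.* Set $s=1/\eta$ and $\phi(a)=\ln\det_jB^a$. By the Cauchy–Binet formula, $\phi$ is the logarithm of a non-negative combination of exponentials, and hence convex. Let $V$ consist of the first $j$ columns of $B^s$. Interlacing on the range of $B^{-1/2}V$ gives
$$\prod_{m\le j}\lambda_m(B^{1/2}DB^{1/2})\ge\frac{\det(V^HDV)}{\det(V^HB^{-1}V)}=e^{-\phi(2s-1)}\det(V^HDV).$$
Write $V=\binom INV_1$ and $D=\operatorname{diag}(D_1,D_2)$ with $j\times j$ blocks $V_1,D_1$. Then $\det V_1=e^{\phi(s)}$ and $\det(I+N^HN)=e^{\phi(2s)-2\phi(s)}$. Since $1+(1-\eta)x\ge(1+x)^{1-\eta}$ for $x\ge0$,
$$\frac{\det(D_1+N^HD_2N)}{\det D_1}\ge\det(I+d_MND_1^{-1}N^H)\ge\det(I+(1-\eta)NN^H)\ge\det(I+N^HN)^{1-\eta}.$$
Thus the product of eigenvalues is at least
$$\det D_1\cdot\exp\big(2\eta\phi(s)+(1-\eta)\phi(2s)-\phi(2s-1)\big).$$
As $2s-1=\eta s+(1-\eta)2s$, convexity shows that the exponent is at least $\eta\phi(s)$. ∎

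The next identity is a special case of the Gelfand–Naimark formula for spherical functions. A short derivation is included.

**Lemma 3.2.** *Let $B\in\mathbb{HPD}^M$ have eigenvalues $e^{t_m}$ and determinant one. Set $L(B):=\sum_{j<M}\ln\det_j(U^HBU)$. Then*
$$\mathbb Ee^{-L(B)}=\prod_{m<n}\frac{(t_m-t_n)/2}{\sinh((t_m-t_n)/2)}\le\exp\Big(-\frac M{50}\min_s\sum_mh(t_m-s)\Big).$$

*Proof.* By continuity one may assume that the eigenvalues are distinct. The eigenvalues of the leading blocks of $U^HBU$ are uniformly distributed on the polytope of interlacing arrays with top row $(e^{t_m})$. Its volume is a constant times $\prod_{m<n}(e^{t_m}-e^{t_n})$ [18]. Taking logarithms of all entries maps it onto the polytope with top row $(t_m)$, and the Jacobian of this map is $e^{-L(B)}$. So the expectation is $\prod_{m<n}(t_m-t_n)/(e^{t_m}-e^{t_n})$. This is the stated product because $\sum t_m=0$.

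The function $\gamma(a)=\ln\frac{\sinh(a/2)}{a/2}=\sum_{k\ge1}\ln\big(1+\frac{a^2}{4\pi^2k^2}\big)$ is even, and it is convex since $\gamma''(a)=a^{-2}-(2\sinh\frac a2)^{-2}\ge0$. The series shows that $\gamma(a)/a^2$ decreases for $a>0$. Since $\gamma(1)>1/25$, one gets $\gamma\ge h/25$. Hence $\sum_{m<n}\gamma(t_m-t_n)\ge\frac1{50}\sum_n\sum_mh(t_m-t_n)$, which gives the inequality. ∎

*Proof of Theorem 2.1.* Let $Z'\in\mathbb{HPD}^M$ be scaled so that $B=X^{1/2}Z'^{-1}X^{1/2}$ has determinant one. The numbers $e^{t_m(Z',W)}$ are the eigenvalues of $U^HBUD$, and $t_m(X,W)=\ln d_m$. One has
$$f_{\rm abs}=\sum_m(M+1-2m)t_m=2\sum_{j<M}\sum_{m\le j}t_m-(M-1)\sum_mt_m.\tag{9}$$
The last sum is the same for $Z'$ and $X$. Lemma 3.1 applied to $U^HBU$ therefore yields
$$f_{\rm abs}(Z',W)-f_{\rm abs}(X,W)\ge2\eta L(B^{1/\eta}).\tag{10}$$
The right side does not depend on $D$.

Let $H(Z)$ denote the left side of (7). Take a net of size $\mathcal N=\mathcal N(\mathcal H,\eta M^{-2})$. By Lemma 3.2, Markov's inequality and a union bound, the following holds with probability at least $1-e^{-u}$. Every net point with $L(B^{1/\eta})\le\frac14$ satisfies $H(Z')\le\frac{50}M(\ln\mathcal N+u+\frac14)$.

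Let $Z$ be a minimizer and $Z'$ its net point. After rescaling, each $t_m$ differs between $Z$ and $Z'$ by at most $\eta M^{-2}$. By (9),
$$f_{\rm abs}(Z',W)\le f_{\rm abs}(Z,W)+\eta/2\le f_{\rm abs}(X,W)+\eta/2.$$
So (10) gives $L(B^{1/\eta})\le\frac14$. Since $h$ is $2$-Lipschitz, $H(Z)\le H(Z')+2/M$, and (7) follows. ∎

## 4 Proof of Theorem 2.4: The Discriminant Estimator

### 4.1 The Functional $v_\omega$

Direct calculation gives
$$|q-iw|\le\frac2\omega,\qquad|(q-iw)'(a)|=\frac1{\cosh a-\cos\omega},\qquad\int_{\mathbb R} w(a)\,da=2(\pi-\omega).\tag{11}$$

**Lemma 4.1.** *For all probability measures $\nu,\nu'$ the following statements hold.*

1. *One has $\alpha\ge\frac\sigma2+\frac16$ and $\alpha\ge\frac\tau4$. In particular, $v_\omega(\nu)\le3$.*
2. *One has $|v_\omega(\nu)-v_\omega(\nu')|\le C\omega^{-3}d_L(\nu,\nu')$.*
3. *As $\omega\to0$, $v_\omega(\nu)\to1/\kappa(\nu)$. If $\kappa(\nu)<\infty$, then also $\sigma\to\kappa(\nu)$.*

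*Proof.* Let $z=\cos\omega$ and $a_1+a_2+a_3=0$. Then
$$1+\sum_{i<j}q(a_i)q(a_j)+\frac z{1+z}\sum_{i<j}w(a_i)w(a_j)=\frac{(1-z)^2(1+2z)}{\prod_i(\cosh a_i-z)}=:\Theta(a_1,a_2).\tag{12}$$
To see this, let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $x_i=\cosh a_i$. One has $\sinh a_1\sinh a_2=x_3-x_1x_2$ and $\sum x_i^2=1+2e_3$. After multiplication by the denominator, the three terms on the left of (12) become
$$e_3-ze_2+z^2e_1-z^3,\qquad1-e_3-ze_1+ze_2,\qquad z(1-z)(e_1-3z).$$
Their sum is $1-3z^2+2z^3=(1-z)^2(1+2z)$.

Now let $a_1,a_2,a_3$ be the cyclic differences of three independent samples from $\nu$. Since $q$ is odd and $w$ is even, taking expectations gives
$$1-3\sigma+\frac{3z}{1+z}\tau=\mathbb E\Theta\ge0.\tag{13}$$
Hence $\sigma\le\frac13+\frac\tau2$, which implies both lower bounds on $\alpha$. Further, $\alpha^2\ge(\frac\sigma2+\frac16)^2\ge\frac\sigma3$. This proves the first statement.

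Let $\delta=d_L(\nu,\nu')$, and let $F,\tilde F$ be the two distribution functions. Then $|F(t)-\tilde F(t)|\le\delta+F(t+\delta)-F(t-\delta)$. Integration by parts gives
$$\Big|\int\phi\,d(\nu-\nu')\Big|\le\delta\big(\|\phi'\|_{L^1}+2\|\phi'\|_\infty\big).$$
By (11), replacing $\nu$ with $\nu'$ changes $\psi$ and $\chi$ uniformly by $O(\omega^{-2}\delta)$. Applying the same bound to $\phi=\psi^2$ and $\phi=\chi^2$ shows that $\sigma$ and $\tau$ change by $O(\omega^{-3}\delta)$. The function $\sigma/\alpha^2$ has bounded gradient on the convex set $\{\alpha\ge\frac16,\ 0\le\sigma\le2\alpha\}$. This proves the second statement.

Suppose that $\nu$ has a density $\rho\in L^3$. Since $w/(2\pi)$ is an approximate identity, $\chi\to2\pi\rho$ in $L^3$. Thus $\tau\to4\pi^2\int\rho^3$. The pair $(a_1,a_2)$ has density $\int\rho(t+a_1)\rho(t)\rho(t-a_2)\,dt$. This density is continuous, is bounded by $\int\rho^3$, and equals $\int\rho^3$ at the origin. Substitute $a_i=\omega b_i$ and note that $\cosh a-\cos\omega\ge c(a^2+\omega^2)$. Dominated convergence yields
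$$\mathbb E\Theta\to\int\rho^3\cdot\iint\frac{6\,db_1\,db_2}{(1+b_1^2)(1+b_2^2)(1+(b_1+b_2)^2)}=2\pi^2\int\rho^3.$$
The last step uses that a sum of three independent standard Cauchy variables has density $1/(3\pi)$ at zero. Now (13) gives $3\sigma\to1+4\pi^2\int\rho^3$. So $\sigma\to\kappa(\nu)$ and $\alpha\to\kappa(\nu)$.

Finally, suppose that $\kappa(\nu)=\infty$. Since $w\ge c/\omega$ on $[-\omega,\omega]$, one has $\tau\ge c\int\rho_\omega^3$, where $\rho_\omega$ is the histogram of $\nu$ with bin width $\omega$. If $\tau$ stayed bounded along a sequence $\omega\to0$, weak compactness would give $\nu$ a density in $L^3$. Hence $\tau\to\infty$, and $v_\omega\le2/\alpha\le8/\tau\to0$. ∎

### 4.2 Quadratic Expansion

Let $\mathcal L_X$ be the $p$-dimensional space of traceless matrices in $X^{-1/2}\mathcal LX^{-1/2}$. Every positive definite element of $\mathcal L$ is a multiple of
$$Z_\Delta:=X^{1/2}(I+\Delta)X^{1/2}$$
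for exactly one $\Delta\in\mathcal L_X$. A Taylor expansion of the eigenvalues shows that
$$\ell(Z_\Delta,X)=(1+O(r))\|\Delta\|_2^2\quad\text{whenever either }\ell(Z_\Delta,X)\text{ or }\|\Delta\|_2^2\text{ is }O(r^2).\tag{14}$$

For the rest of this section, the quantities in (8) refer to $\nu_D$. Set $a_m=\ln d_m$ and $\Psi=\operatorname{diag}(\psi(a_m))$. The matrix $\Psi$ is traceless because $q$ is odd. Let $\Xi$ be the orthogonal projection of $U\Psi U^H$ onto $\mathcal L_X$. By (5),
$$\mathbb E\|\Xi\|_2^2=\frac{pM\sigma}{M^2-1}.\tag{15}$$
Note that $\omega^{-3}r\to0$ and $Mr^2=p/r^2\ge\sqrt M$.

**Lemma 4.2.** *For large $M$, with probability at least $1-e^{-c\sqrt M}$, all $\Delta\in\mathcal L_X$ with $\|\Delta\|_2\le4r$ obey*
$$\Big|\frac{f_\omega(Z_\Delta,W)-f_\omega(X,W)}M+\operatorname{tr}(\Xi\Delta)-\frac\alpha2\|\Delta\|_2^2\Big|\le C\omega^{-3}r\|\Delta\|_2^2.$$

*Proof.* Let $\Delta'=U^H\Delta U$. The matrix $N=D^{-1}(I+\Delta')$ has eigenvalues $e^{-t_m(Z_\Delta,W)}$. From $|e^s-e^{i\omega}e^t|^2=2e^{s+t}(\cosh(s-t)-\cos\omega)$ one gets
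$$f_\omega(Z_\Delta,W)=\ln\big|\det(N\otimes I-e^{i\omega}I\otimes N)\big|-M\ln\det N+\text{const}.$$
Factoring out the diagonal matrix $D^{-1}\otimes I-e^{i\omega}I\otimes D^{-1}$ yields
$$f_\omega(Z_\Delta,W)-f_\omega(X,W)=\ln|\det(I+\Gamma)|-M\ln\det(I+\Delta),$$
where
$$\Gamma=S(\Delta'\otimes I)+(I-S)(I\otimes\Delta')$$
and $S$ is diagonal with entries
$$s_{mk}=\frac1{1-e^{a_m-a_k+i\omega}}=\frac{1-q(a_m-a_k)+iw(a_m-a_k)}2.$$
These entries satisfy $1-s_{km}=\overline{s_{mk}}$ and $|s_{mk}|\le2/\omega$. Thus $\|\Gamma\|_{2\to2}\le4\|\Delta\|_2/\omega$ and $\|\Gamma\|_2\le4\sqrt M\|\Delta\|_2/\omega$. Further,
$$\operatorname{Re}\operatorname{tr}\Gamma=-M\operatorname{tr}(\Psi\Delta')=-M\operatorname{tr}(\Xi\Delta).$$
Expand both logarithms and use $|\operatorname{tr}\Gamma^j|\le\|\Gamma\|_2^2\|\Gamma\|_{2\to2}^{j-2}$. This gives
$$\frac{f_\omega(Z_\Delta,W)-f_\omega(X,W)}M=-\operatorname{tr}(\Xi\Delta)+\frac12Q(\Delta)+O(\omega^{-3}\|\Delta\|_2^3),$$
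with $Q(\Delta):=\|\Delta\|_2^2-\frac1M\operatorname{Re}\operatorname{tr}\Gamma^2$.

It remains to compare $Q$ with $\alpha\|\cdot\|_2^2$. Let $\|\Delta\|_2=1$. Multiplying out gives
$$\operatorname{tr}\Gamma^2=2\operatorname{Re}\sum_{k,m,n}s_{mk}s_{nk}|\Delta'_{mn}|^2+2\sum_{m,k}s_{mk}(1-s_{mk})\Delta'_{mm}\Delta'_{kk}.$$
The second term has modulus at most $8\omega^{-2}M\sum_m|\Delta'_{mm}|^2$, whose expectation is $O(\omega^{-2})$ by (5). For the first term, use (5) and
$$\frac1M\sum_ms_{mk}=\frac{1+\psi(a_k)+i\chi(a_k)}2.$$
Since $\sum_k\psi(a_k)=0$, one obtains
$$\mathbb EQ(\Delta)=1-\frac{1+\sigma-\tau}2+O(\omega^{-2}M^{-1})=\alpha+O(\omega^{-2}M^{-1}).$$

As a quadratic form in $\Delta'$, $Q$ has norm $O(\omega^{-2})$. The map $U\mapsto\Delta'$ is $2$-Lipschitz. By (6), $|Q(\Delta)-\mathbb EQ(\Delta)|\le\omega^{-2}r$ fails with probability at most $2e^{-cMr^2}$. Take a union bound over a $\frac14$-net of the unit sphere of $\mathcal L_X$ with at most $9^p$ points, and recall that $p=o(Mr^2)$. The supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on such a net. This proves the claim. ∎

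### 4.3 Conclusion of Theorem 2.4

*Proof of Theorem 2.4.* Normalize the elements of $\mathcal H$ by $\lambda_1=1$, so that $\lambda_M\ge1/M$. A net of radius $M^{-3}$ in the operator norm shows that $\mathcal N(\mathcal H,M^{-2})\le(3M^3)^{p+1}$. Apply Theorem 2.1 with $\eta=1$ and $u=Mr^2/100$. For large $M$ it gives $\ell(Z_0,X)\le r^2$.

The map $U\mapsto\|\Xi\|_2$ is $4/\omega$-Lipschitz, and by (15) its mean is $O(r^2/\omega)=o(r)$. Since $\alpha\ge\frac16$, (6) shows that $\Delta^*:=\Xi/\alpha$ obeys $\|\Delta^*\|_2\le r/2$ with high probability. These two events and the event of Lemma 4.2 hold together with probability at least $1-C\exp(-c\sqrt M/\ln^2M)$.

Assume that they hold. By the triangle inequality and (14), $Z_{\Delta^*}$ is feasible in Definition 2.3, and $\hat Z_\omega$ is a multiple of some $Z_{\hat\Delta}$ with $\|\hat\Delta\|_2\le4r$. Minimality and Lemma 4.2 yield
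$$\frac\alpha2\|\hat\Delta-\Delta^*\|_2^2\le C\omega^{-3}r\big(\|\hat\Delta\|_2^2+\|\Delta^*\|_2^2\big).$$
Hence $\|\hat\Delta-\Delta^*\|_2=o(1)\|\Delta^*\|_2$. By (14), $\ell(\hat Z_\omega,X)=(1+o(1))\|\Delta^*\|_2^2$.

Outside these events one still has $\ell(\hat Z_\omega,X)=O(M\ln^2M)$ and $\|\Delta^*\|_2^2=O(M\ln^2M)$. So the complement contributes $o(1/M)$ to both expectations. The theorem now follows from (15) and $v_\omega\le3$. ∎

## 5 Proof of Theorem 2.5: Optimality for Every Spectrum

The upper bound follows from Theorem 2.4 and Lemma 4.1, because $\omega^{-3}(\ln M)^{-4}\to0$ for $\omega=1/\ln M$. For the lower bound one may assume that $\kappa:=\kappa(\nu)<\infty$.

### 5.1 Reduction to Fisher Information

Let $D$ be random and independent of $U$, and let $UDU^H$ have a continuously differentiable density. By unitary invariance, the Fisher information of $W$ at $X=I$ in a traceless direction $\Delta$ equals $J\|\Delta\|_2^2$ for some number $J$.

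**Lemma 5.1.** *Suppose that $J\le(\kappa+o(1))M$ and that $\mathbb P[D\in\mathcal D]\to1$ for some sets $\mathcal D$. Then every, possibly randomized, estimator obeys*
$$\liminf_{M\to\infty}\frac Mp\sup_{X\in\mathcal H}\mathbb E\big[\ell(\hat Z,X)1_{D\in\mathcal D}\big]\ge\frac1\kappa.$$

*Proof.* Fix $b>0$ and an orthonormal basis of $\mathcal L_I$. Let the coordinates of $\theta\in\mathcal L_I$ be independent, each with the squared cosine density on $[-b/\sqrt M,b/\sqrt M]$. This density has Fisher information $\pi^2M/b^2$. Since $\|\theta\|_2\le b\sqrt{p/M}\to0$, the matrix
$$X_\theta:=(I+\theta)/\det(I+\theta)^{1/M}$$
lies in $\mathcal H$ for large $M$.

For each coordinate, $X_\theta^{-1/2}(\partial_iX_\theta)X_\theta^{-1/2}$ is traceless and has norm at most $1+o(1)$. The family (1) is invariant under congruences. So the Fisher information for $\theta_i$ is at most $(1+o(1))J$.

The van Trees inequality [19] states that the Bayes mean squared error of a scalar parameter is at least the inverse of the sum of the mean Fisher information and the information of the prior. Apply it to each coordinate, conditionally on the others. Every estimator $\hat\theta$ then obeys
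$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac p{M(\kappa+\pi^2b^{-2}+o(1))}.$$

Given $\hat Z$, scale it to determinant one, and let $\hat\theta$ be the projection of $\ln\hat Z$ onto the cube that supports the prior. One has $\|\ln X_\theta-\theta\|_2=O(b^2p/M)$. Thus (4) gives
$$\|\hat\theta-\theta\|_2\le\ell(\hat Z,X_\theta)^{1/2}+o\big(\sqrt{p/M}\big).$$
Also $\|\hat\theta-\theta\|_2^2\le4b^2p/M$, so the event $D\notin\mathcal D$ contributes $o(p/M)$. Let $M\to\infty$ and then $b\to\infty$. ∎

### 5.2 A Least Favorable Perturbation

**Lemma 5.2.** *There is a random $D$ as in Section 5.1 with $J\le\kappa M+2$ and $\mathbb P[D\in\mathcal D_M(\nu)]\to1$.*

*Proof.* Let $\rho_M$ be the convolution of $\rho$ with the centered normal density of variance $1/M$, and let $F$ be its distribution function. Then $\int\rho_M^3\le\int\rho^3$ and $\int(\rho_M')^2/\rho_M\le M$. Set $k_m=(M+1-2m)/2$, so that $\sum k_m^2=M(M^2-1)/12$. The functions
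$$\phi_m(t)=\sqrt{\rho_M(t)}\,e^{2\pi ik_mF(t)},\qquad m=1,\dots,M,$$
are orthonormal. Up to a constant of modulus one, $(M!)^{-1/2}\det(\phi_m(a_n))_{m,n}$ equals
$$\Phi(a)=\frac1{\sqrt{M!}}\prod_m\sqrt{\rho_M(a_m)}\prod_{m<n}2\sin\big(\pi(F(a_m)-F(a_n))\big).$$
Draw $a\in\mathbb R^M$ with density $\Phi^2$, and let $D$ contain the sorted numbers $e^{a_m}$.

The points $F(a_m)$ form a determinantal process on $(0,1)$ whose kernel is an orthogonal projection with constant diagonal $M$. So the number of points in $(0,x)$ has mean $Mx$ and variance at most $M$. Apply Chebyshev's inequality on a grid of mesh $M^{-1/4}$. With probability tending to one, the distribution function of $\nu_D$ is then uniformly within $O(M^{-1/4})$ of $F$. The Lévy distance between the law with density $\rho_M$ and $\nu$ is at most $M^{-1/3}$. This proves the second claim.

For the first claim, orthonormality gives
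$$\int\|\nabla\Phi\|_2^2=\sum_m\int|\phi_m'|^2\le\frac{M^2}4+\frac{\pi^2}3M(M^2-1)\int\rho^3.\tag{16}$$
Let
$$\Lambda(a)=\prod_{m<n}2\sinh\frac{a_m-a_n}2=\det(e^{k_ma_n})_{m,n}.$$
The determinant form shows that the Laplacian of $\Lambda$ is $(\sum k_m^2)\Lambda$.

In the coordinates $(U,a)$, the congruence invariant measure $\det(W)^{-M}dW$ is a multiple of $\Lambda(a)^2\,da\,dU$. With respect to this measure, the density of $W$ is therefore a multiple of $(\Phi/\Lambda)^2$ evaluated at $(t_m(X,W))_m$. The function $\Phi/\Lambda$ is smooth and symmetric, so the density is continuously differentiable. At $X=I$, the derivative of $t_m$ in direction $\Delta$ is $-\Delta'_{mm}$. By (5),
$$J\le\frac{\mathbb E\|\nabla\ln(\Phi/\Lambda)^2\|_2^2}{M^2-1}=\frac4{M^2-1}\int\Big\|\nabla\Phi-\Phi\frac{\nabla\Lambda}\Lambda\Big\|_2^2.$$
The integrand equals
$$\|\nabla\Phi\|_2^2+\Phi^2\sum_mk_m^2-\operatorname{div}\Big(\Phi^2\frac{\nabla\Lambda}\Lambda\Big).$$
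Since $\Phi\in H^1$ vanishes on the hyperplanes $a_m=a_n$, Hardy's inequality gives $\Phi\nabla\Lambda/\Lambda\in L^2$. Hence the smooth field $\Phi^2\nabla\Lambda/\Lambda$ and its divergence are integrable, and the divergence integrates to zero. With (16) one gets
$$J\le\frac{M^2}{M^2-1}+\frac{4\pi^2}3M\int\rho^3+\frac M3\le\kappa M+2.\qquad∎$$

Lemmas 5.1 and 5.2 give the lower bound, which completes the proof of Theorem 2.5.

## 6 Proof of Theorem 2.6: Application to Correlated Receive Antennas

For the upper bound, condition on $D$ and apply Theorem 2.4. For fixed $\omega$, Lemma 4.1 shows that $v_\omega(\nu_D)$ is bounded by $3$ and converges in probability to $v_\omega(\nu)$. It also shows that $v_\omega(\nu)\to1/\kappa(\nu)$ as $\omega\to0$.

For the lower bound, let $\kappa=\kappa(\nu)<\infty$, so that $\mu$ has no atoms. By Lemma 5.1 it is enough to bound the Fisher information $J$ of $W=\frac1MYY^H$ at $X=I$. The key point is that the score has a monotone factor, which prevents it from oscillating between neighboring eigenvalues.

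**Lemma 6.1.** *The score of $W$ at $X=I$ in direction $\Delta$ is $M\sum_m\xi_m\Delta'_{mm}$, where $\xi_m=d_m\beta_m-K/M$. The $\beta_m$ depend only on $D$ and satisfy $0\le\beta_1\le\dots\le\beta_M\le C_0$.*

*Proof.* The score of $Y$ is $\operatorname{tr}(\Delta(GG^H-KI))$, and the score of $W$ is its conditional expectation. Write $Y=\sqrt M\,UD^{1/2}V^H$, where $V$ has orthonormal columns $v_m\in\mathbb C^K$. Set $b_m=v_m^HR^{-1}v_m\in[0,C_0]$. Given $(U,D)$, the matrix $V$ has density proportional to $\exp(-M\sum d_mb_m)$ with respect to the invariant measure.

One has $GG^H=M\,UD^{1/2}V^HR^{-1}VD^{1/2}U^H$. The off-diagonal entries of $V^HR^{-1}V$ have conditional mean zero, since the columns of $V$ can be multiplied by arbitrary phases. This gives the formula with $\beta_m=\mathbb E[b_m\mid D]$.

Exchange the columns $m$ and $n$ in the integral over $V$. Then $\beta_m-\beta_n$ is the integral of
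$$(b_m-b_n)\big(e^{-M(d_mb_m+d_nb_n)}-e^{-M(d_mb_n+d_nb_m)}\big)$$
against a positive measure. This expression is non-positive if $d_m\ge d_n$. ∎

**Lemma 6.2.** *For a real polynomial $\phi$, set*
$$A(\phi):=\frac12\iint\frac{\phi(x)-\phi(x')}{x-x'}(x+x')\,d\mu(x)\,d\mu(x').$$
*Then $\frac1M\sum_m\xi_m\phi(d_m)\to A(\phi)$ in probability, and*
$$2A(\phi)-\int\phi^2d\mu\le\kappa.\tag{17}$$

*Proof.* The sum is the conditional expectation given $W$ of $T=M^{-2}\operatorname{tr}((GG^H-KI)\phi(W))$. All moments of $\|G\|_{2\to2}/\sqrt M$ are bounded. Hence the Gaussian Poincaré inequality gives $\operatorname{Var}T=O(M^{-2})$. For $\phi(x)=x^n$, Gaussian integration by parts gives
$$\mathbb ET=M^{-2}\sum_{j=0}^{n-1}\mathbb E\big[\operatorname{tr}W^j\operatorname{tr}W^{n-j}\big]\to A(\phi).$$
The first claim follows by linearity.

Now let $\psi=q*\nu$. Since $q$ is odd,
$$\int\phi(e^t)\psi(t)\,d\nu(t)=\frac12\iint\big(\phi(e^t)-\phi(e^s)\big)q(t-s)\,d\nu(t)\,d\nu(s).$$
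For $t\ne s$, $q(t-s)$ converges to $(e^t+e^s)/(e^t-e^s)$ as $\omega\to0$ and is bounded by it in modulus. Since $\nu$ has no atoms, the right side converges to $A(\phi)$. Moreover,
$$2\int\phi(e^t)\psi(t)\,d\nu(t)-\int\phi^2d\mu\le\int\psi^2d\nu=\sigma,$$
and $\sigma\to\kappa$ by Lemma 4.1. This proves (17). ∎

*Proof of the lower bounds in Theorem 2.6.* Choose $x_0$ such that $d_1\le x_0$ with probability tending to one. Fix $\delta\in(0,1)$, and split $[0,x_0]$ into finitely many intervals of $\mu$-measure at most $\delta$. With probability tending to one, each interval contains at most $2\delta M$ of the $d_m$. The constants in the next paragraph may depend on $x_0$ and $C_0$.

By Lemma 6.1, the oscillations of $\beta_m$ over these intervals add up to at most $C_0$. So there is a step function $\tilde\beta$ on this partition, with values in $\delta\mathbb Z\cap[0,C_0]$, such that
$$\frac1M\sum_m\big(\beta_m-\tilde\beta(d_m)\big)^2=O(\delta).$$
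There are only finitely many such step functions. For each of them, choose a polynomial within $\delta$ of $x\tilde\beta(x)-y$ in $L^2(\mu)$. With probability tending to one, some $\phi$ from this fixed finite list obeys $\frac1M\sum_m(\xi_m-\phi(d_m))^2=O(\delta)$. For this $\phi$, Lemma 6.2 gives
$$\frac1M\sum_m\xi_m^2=\frac1M\sum_m\big(\xi_m-\phi(d_m)\big)^2+\frac2M\sum_m\xi_m\phi(d_m)-\frac1M\sum_m\phi(d_m)^2\le\kappa+O(\delta),$$
again with probability tending to one.

The left side is uniformly integrable because $|\xi_m|\le C_0d_1+K/M$. Since $\delta$ is arbitrary, (5) yields
$$J\le\frac{M^2}{M^2-1}\,\mathbb E\sum_m\xi_m^2\le(\kappa+o(1))M.$$
Lemma 5.1 now proves the bound for functions of $YY^H$.

For functions of $Y$, replace $R$ by $ORO^H$ with a Haar distributed unitary $O$. The law of $Y$ is then invariant under unitary multiplication from the right. So its conditional law given $YY^H$ does not depend on $X$. Every function of $Y$ is thus a randomized function of $YY^H$, and Lemma 5.1 applies again. ∎

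## 7 Number of Receive Antennas

Let $R=I$. Then $\mu$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$ with $x_\pm=(\sqrt y\pm1)^2$, and its mean and variance both equal $y$. Hence
$$4\pi^2\int\rho^3=\int(x_+-x)(x-x_-)\,d\mu(x)=3y-1.$$
So $\kappa=y$, and the optimal error is $(1+o(1))p/K$. This justifies calling $\kappa M$ the equivalent number of independent antennas. It also shows that the discriminant estimator with $\omega\to0$ loses nothing asymptotically when the antennas are independent.

For general $R$, the law $\mu$ has mean $\lim\operatorname{tr}R/M$ and variance $\lim\operatorname{tr}R^2/M$. Optimizing (17) over affine $\phi$ and using $\kappa\ge\frac13$ gives
$$\kappa M\ge(1-o(1))\max\Big\{\frac M3,\ \frac{(\operatorname{tr}R)^2}{\operatorname{tr}R^2}\Big\}.$$

The second term is the effective rank of $R$, and it is what least squares achieves at $X=I$. Indeed, let $\bar d$ be the mean of the $d_m$. The projection of $W$ onto $\mathcal L$ is $\bar d(I+\Delta)$ with $\Delta\in\mathcal L_I$, and (5) gives
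$$\mathbb E\big[\|\Delta\|_2^2\mid D\big]=\frac p{M^2-1}\sum_m\big(d_m/\bar d-1\big)^2.\tag{18}$$

The gain over (18) can be arbitrarily large. Suppose that a fraction $\vartheta$ of the eigenvalues of $R$ equals $1/\vartheta$ and the others equal one. Then the effective rank is at most $4\vartheta K$, while $\kappa M\ge M/3$. As a second example, let the $\ln d_m$ be samples from a normal law with standard deviation $2$. Then (18) is about $53.6\,p/M$, whereas $\kappa=\frac13+\frac\pi{6\sqrt3}$ and the optimal error is about $1.57\,p/M$.

Theorem 2.1 also covers activity detection with an unknown support. For $S$-sparse $x\in[0,1]^N$, rounding the coefficients shows that
$$\mathcal N(\mathcal H,\delta)\le\Big(N\big(2+S\delta^{-1}\max_na_n^H\Sigma^{-1}a_n\big)\Big)^S.$$
So (7) is of order $S/M$ up to logarithms, for every $R$. Whether the constant $\kappa$ remains attainable for such sparse models, or for linear models with $p\ge M$, is not decided here.
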